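\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Solution of a Class of Stationary Singular Stochastic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Alvarez's theorem on the two-sided reflection of a linear diffusion at minimal long-run average cost. The data are continuous, the volatility is positive, and the costs are nonnegative, with at least one of the two controls costly. Each of the two drift-adjusted cost rates is first strictly decreasing and then strictly increasing, and tends to infinity on the side of its own boundary. The theorem states that the first order conditions determine a unique pair of boundaries, that the marginal value obeys the gradient constraints, and that this pair is optimal among reflection policies. We obtain existence by minimizing over a compact triangle, uniqueness from an averaging identity, and the gradient constraints from minimality. The proof contains no case analysis of the cost rates and uses no ergodic theorem.
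\end{abstract}

\noindent{\bf Keywords:} ergodic singular control, reflecting boundaries, linear diffusions, free boundary problems.

\medskip
\noindent{\bf AMS Subject Classification:} 93E20, 60J60, 49K10.

\section{Introduction}

Inventories, cash reserves and exchange rates are often managed by keeping a randomly fluctuating quantity inside a band. When interventions have proportional costs and performance is measured by a long-run average, the choice of the band is an ergodic singular control problem. Its study for Brownian motion goes back to \cite{Ha,Kar,Tak}, and general linear diffusions with state-dependent intervention costs are treated in \cite{JaZe}. Alvarez \cite{Al} solved the problem within the class of reflection policies under two shape conditions, recalled as (i) and (ii) below, which ask for neither convexity nor symmetry nor differentiability. His result has since served as the starting point for the mean-field games of \cite{CMO}.

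The purpose of this study is to give a simpler proof of that result, namely of Theorems 2.3 and 2.5 of \cite{Al}, with the same hypotheses and conclusions. The original argument eliminates one boundary by following the curve on which two cost rates $\pi_1$ and $\pi_2$ take equal values. The domain of this curve depends on the positions and the heights of the two minima, so several configurations have to be distinguished. A function defined along the curve is then shown to be monotone and to change sign. Each gradient constraint needs a further division into cases, and global optimality is the subject of a separate argument.

We reverse this order and minimize first. The average cost has a minimizer on every large triangle of boundary pairs, and the sign of its derivatives keeps the minimizer off the edges. This solves the first order conditions. Two different solutions would give nested intervals with the larger interval being the more expensive one, and an averaging identity rules this out. Finally, the two gradient constraints say precisely that the cost cannot be reduced by moving one of the boundaries inwards, which a minimizer satisfies automatically. Global optimality follows by enlarging the triangle.

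Several ingredients come from earlier work. The formula for the average cost, its derivatives and the first order conditions are those of \cite{Al}, and the computation in our uniqueness step is a form of the one used there to prove monotonicity along the curve. Computing the cost of a reflection policy from a Poisson equation and It\^o's formula is standard; see \cite{Ha} and \cite[Section 3]{KXYZ}. Deciding the size of a ratio from the sign of a difference is the basic device of fractional programming \cite{Di}. In impulse control, \cite{HSZ1,HSZ2} first minimize an explicit cost over two thresholds and only then construct the function needed for verification. In one-sided singular control it is a familiar idea that the gradient constraint expresses the optimality of the barrier, and \cite{Sa} develops it without unimodality assumptions. As for the two-sided problem, \cite{CMO} quotes the theorem from \cite{Al}, the direct approach in \cite[Section 7]{KXYZ} is modelled on \cite{Al}, and \cite{GwZe} treats a risk-sensitive version with differentiable data, again along the curve of equal cost rates. Our contribution is the argument that dispenses with this curve and with the case distinctions. We have not found it in the literature.

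The study is organized as follows. Section 2 states the problem and contains the complete proof, including the auxiliary facts, so that no result of \cite{Al} is used. Section 3 gives two examples which mark the limits of the statement, and Section 4 concludes.

\section{The Stationary Singular Stochastic Control Problem}

Let $\mu:\mathbb{R}\to\mathbb{R}$, $\sigma:\mathbb{R}\to(0,\infty)$ and $c:\mathbb{R}\to[0,\infty)$ be continuous, and let $q_u,q_d\geq 0$ with $q_u+q_d>0$. A control $Z=(U,D)$ is a pair of nonnegative, nondecreasing, right-continuous adapted processes. It moves the state according to
\begin{equation}\label{sde}
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t+dU_t-dD_t,\qquad X_{0-}=x,
\end{equation}
and its long-run average cost is
\begin{equation}\label{cost}
\limsup_{T\to\infty}\frac1T\,\mathbb{E}_x\left[\int_0^Tc(X_s)ds+q_uU_T+q_dD_T\right].
\end{equation}
We write $\mathcal{A}=\frac12\sigma^2\frac{d^2}{dx^2}+\mu\frac{d}{dx}$ and
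\[
S'(x)=\exp\left(-\int_0^x\frac{2\mu(t)}{\sigma^2(t)}dt\right),\qquad
m'(x)=\frac{2}{\sigma^2(x)S'(x)},\qquad m(a,b)=\int_a^bm'(t)dt
\]
for the generator, the scale density and the speed measure. The hypotheses of \cite{Al} concern the cost rates $\pi_1=c+q_d\mu$ and $\pi_2=c-q_u\mu$:
\begin{itemize}
\item[(i)] for $i=1,2$ there is a point $\hat x_i$ such that $\pi_i$ is strictly decreasing on $(-\infty,\hat x_i]$ and strictly increasing on $[\hat x_i,\infty)$;
\item[(ii)] $\pi_1(x)\to\infty$ as $x\to\infty$, and $\pi_2(x)\to\infty$ as $x\to-\infty$.
\end{itemize}
Strictness in (i) and the condition $q_u+q_d>0$ are implicit in \cite{Al}. The theorem fails without either of them; see Remark \ref{rem} and Example A. The assumption made there that $c$ is smallest at the origin will not be needed.

A \emph{pair of boundaries} always means a pair $a<b$ of real numbers. The associated reflection policy $(U^a,D^b)$ brings the state to the nearest point of $[a,b]$ at time zero and keeps it in $[a,b]$. After time zero the controls are continuous, $U^a$ grows only when $X=a$, and $D^b$ grows only when $X=b$. Such a process exists as a weak solution because the coefficients are continuous on $[a,b]$ (see \cite{Tan}), and what follows applies to any such solution. Put
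\[
K(a,b)=\int_a^bc(t)m'(t)dt+\frac{q_u}{S'(a)}+\frac{q_d}{S'(b)}\quad(a\leq b),\qquad
C(a,b)=\frac{K(a,b)}{m(a,b)}\quad(a<b),
\]
and note that $K>0$. The optimality conditions of \cite{Al} are
\begin{align}
I_1(a,b)&:=\int_a^b(\pi_1(t)-\pi_1(b))m'(t)dt+\frac{q_u+q_d}{S'(a)}=0,\label{I1}\\
I_2(a,b)&:=\int_a^b(\pi_2(t)-\pi_2(a))m'(t)dt+\frac{q_u+q_d}{S'(b)}=0.\label{I2}
\end{align}
Our first lemma says that widening an interval adds speed measure at the price $\pi_2$ on the left and at the price $\pi_1$ on the right.

\begin{lemma}\label{calculus}
If $\tilde a\leq a\leq b\leq\tilde b$, then
\begin{equation}\label{widen}
K(\tilde a,\tilde b)=\int_{\tilde a}^a\pi_2(t)m'(t)dt+K(a,b)+\int_b^{\tilde b}\pi_1(t)m'(t)dt.
\end{equation}
For $a<b$ we have
\begin{equation}\label{grad}
\frac{\partial C}{\partial a}=\frac{m'(a)}{m(a,b)}\big[C(a,b)-\pi_2(a)\big],\qquad
\frac{\partial C}{\partial b}=\frac{m'(b)}{m(a,b)}\big[\pi_1(b)-C(a,b)\big],
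\end{equation}
and the conditions \eqref{I1}--\eqref{I2} are equivalent to
\begin{equation}\label{foc}
\pi_2(a)=C(a,b)=\pi_1(b).
\end{equation}
\end{lemma}

\begin{proof}
Since $(1/S')'=\mu m'$, we have $\partial K/\partial a=-\pi_2(a)m'(a)$ and $\partial K/\partial b=\pi_1(b)m'(b)$. Integration gives \eqref{widen}, and the quotient rule gives \eqref{grad}. Taking a single point, $a$ or $b$, as the inner interval in \eqref{widen} shows that $I_1=K(a,b)-\pi_1(b)m(a,b)$ and $I_2=K(a,b)-\pi_2(a)m(a,b)$.
\end{proof}

The value $v$ of a pair of boundaries is defined, together with a constant $\lambda$, by
\begin{equation}\label{fbp}
\mathcal{A}v+c=\lambda\ \text{ on }(a,b),\qquad v'=-q_u\ \text{ on }(-\infty,a],\qquad v'=q_d\ \text{ on }[b,\infty),
\end{equation}
where $v\in C^1(\mathbb{R})\cap C^2(a,b)$. The free boundary problem asks for the pair for which $v\in C^2(\mathbb{R})$. A solution of \eqref{fbp} is bounded below, so it can be made nonnegative by adding a constant.

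\begin{lemma}\label{value}
Let $a<b$. Problem \eqref{fbp} is solvable if and only if $\lambda=C(a,b)$. Its solution is then unique up to an additive constant, and for $a<x\leq b$ and $a\leq x<b$, respectively,
\begin{align}
q_d-v'(x)&=S'(x)\,m(a,x)\big[C(a,x)-\lambda\big],\label{up}\\
q_u+v'(x)&=S'(x)\,m(x,b)\big[C(x,b)-\lambda\big].\label{down}
\end{align}
It belongs to $C^2(\mathbb{R})$ if and only if \eqref{foc} holds. For every initial state, the cost \eqref{cost} of $(U^a,D^b)$ is a limit and equals $C(a,b)$.
\end{lemma}

\begin{proof}
The differential equation reads $(v'/S')'=(\lambda-c)m'$. Integrating it from $a$ with $v'(a)=-q_u$ gives \eqref{up}, so $v'(b)=q_d$ holds exactly when $\lambda=C(a,b)$. Integrating it from $b$ then gives \eqref{down}. The equation also shows that $v$ is $C^2$ on $[a,b]$, with $\frac12\sigma^2(a)v''(a+)=\lambda-\pi_2(a)$ and $\frac12\sigma^2(b)v''(b-)=\lambda-\pi_1(b)$. Hence $v\in C^2(\mathbb{R})$ is equivalent to \eqref{foc}.

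An initial jump does not affect \eqref{cost}, so let $x\in[a,b]$. As $\sigma v'$ is bounded on $[a,b]$, It\^o's formula and \eqref{fbp} give
\[
\mathbb{E}_x\left[\int_0^Tc(X_s)ds+q_uU^a_T+q_dD^b_T\right]=\lambda T+v(x)-\mathbb{E}_x[v(X_T)].
\]
Divide by $T$ and use that $v$ is bounded on $[a,b]$.
\end{proof}

We are now ready for the main result, which is Theorem 2.3 of \cite{Al}.

\begin{theorem}\label{main}
Assume {\rm(i)} and {\rm(ii)}. Exactly one pair of boundaries $(a^\ast,b^\ast)$ satisfies \eqref{I1}--\eqref{I2}. It lies in $(-\infty,\hat x_2)\times(\hat x_1,\infty)$, and
\[
\lambda^\ast:=C(a^\ast,b^\ast)=\pi_2(a^\ast)=\pi_1(b^\ast).
\]
Its value $v$ belongs to $C^2(\mathbb{R})$ and satisfies $-q_u\leq v'(x)\leq q_d$ for all $x\in\mathbb{R}$.
\end{theorem}

\begin{proof}
\emph{Existence.} By (ii), both $\pi_2(-R)$ and $\pi_1(R)$ exceed $C(0,1)$ for all large $R\geq1$. Fix such an $R$. The function $m/K$ is continuous on the compact triangle $-R\leq a\leq b\leq R$, zero on the diagonal and positive off it. Its reciprocal $C$ therefore attains a minimum on
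\[
\Delta_R=\{(a,b):-R\leq a<b\leq R\},
\]
and this minimum is at most $C(0,1)$. By \eqref{grad}, a minimizer with $a=-R$ would have $\partial C/\partial a<0$, and one with $b=R$ would have $\partial C/\partial b>0$. Either is impossible. So every minimizer is an interior point of $\Delta_R$, and by \eqref{grad} it solves \eqref{foc}.

\emph{Location.} Let $(a,b)$ be any solution. The integral in \eqref{I1} is negative, so $\pi_1(t)<\pi_1(b)$ for some $t<b$, and (i) gives $b>\hat x_1$. In the same way \eqref{I2} gives $a<\hat x_2$.

\emph{Uniqueness.} By (i) and the previous step, a solution is determined by its cost. Suppose that $(a,b)$ and $(\tilde a,\tilde b)$ are solutions with costs $\lambda<\tilde\lambda$. Then $\tilde a<a<b<\tilde b$ by the same monotonicity, with $\pi_2\leq\tilde\lambda$ on $[\tilde a,a]$ and $\pi_1\leq\tilde\lambda$ on $[b,\tilde b]$. Now \eqref{widen} yields the contradiction
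\[
\tilde\lambda\,m(\tilde a,\tilde b)=K(\tilde a,\tilde b)\leq\tilde\lambda\,m(\tilde a,a)+\lambda\,m(a,b)+\tilde\lambda\,m(b,\tilde b)<\tilde\lambda\,m(\tilde a,\tilde b).
\]

\emph{Marginal value.} The solution $(a^\ast,b^\ast)$ minimizes $C$ on $\Delta_R$, so $C(a^\ast,x)\geq\lambda^\ast$ and $C(x,b^\ast)\geq\lambda^\ast$ for $a^\ast<x<b^\ast$. By \eqref{up} and \eqref{down}, these are the inequalities $v'(x)\leq q_d$ and $v'(x)\geq-q_u$. Elsewhere $v'$ equals $-q_u$ or $q_d$. Lemma \ref{value} gives $v\in C^2(\mathbb{R})$.
\end{proof}

Global optimality, which is Theorem 2.5 of \cite{Al}, is now immediate.

\begin{theorem}\label{global}
Assume {\rm(i)} and {\rm(ii)}. Then $C(a,b)>\lambda^\ast$ for every pair of boundaries $(a,b)\neq(a^\ast,b^\ast)$. Consequently, $\lambda\geq\lambda^\ast$ whenever \eqref{fbp} is solvable, and $(U^{a^\ast},D^{b^\ast})$ minimizes \eqref{cost} among all reflection policies.
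\end{theorem}

\begin{proof}
Any given pair lies in $\Delta_R$ for all large $R$. Every minimizer on such a $\Delta_R$ solves \eqref{foc} and hence equals $(a^\ast,b^\ast)$. The remaining claims follow from Lemma \ref{value}.
\end{proof}

\begin{remark}\label{rem}
The proof shows what each hypothesis is for.

(a) Condition (i) enters only in the location and uniqueness steps. Under (ii) alone, a minimizer on a large $\Delta_R$ still solves the free boundary problem and satisfies $-q_u\leq v'\leq q_d$.

(b) Suppose that the monotonicity in (i) is only weak. The location step and the exclusion of $\lambda<\tilde\lambda$ remain valid, so all solutions have the same cost. Each of them is then a global minimizer and satisfies the gradient constraints. Only the uniqueness of the pair can be lost.

(c) If $q_u=q_d=0$, then \eqref{foc} requires $c(a)=c(b)$ to equal the average of $c$ over $[a,b]$ with respect to $m$. This is incompatible with (i), so no solution exists.
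\end{remark}

\section{Explicit Illustrations}

\subsection{Example A: Controlled Brownian Motion}

Take $\mu\equiv0$, $\sigma\equiv1$, $q_u=q_d=1$ and $c(x)=|x|$. Then $S'\equiv1$, $m'\equiv2$ and
\[
C(a,b)=\frac{a^2+b^2+2}{2(b-a)}\qquad\text{for }a\leq0\leq b,\ a<b.
\]
The pair $(-1,1)$ satisfies \eqref{foc} with $\lambda^\ast=1$, so it is the optimal pair. For $0\leq x\leq1$, identity \eqref{up} becomes
\[
1-v'(x)=2(x+1)\big[C(-1,x)-1\big]=(1-x)^2 .
\]
The slack in the gradient constraint at $x$ thus measures the loss from lowering the upper boundary to $x$.

Now replace $c(x)$ by $\max(1,x-1)$ for $x\geq1$. The new cost still has a unique minimum point and satisfies (ii), but it satisfies (i) only in the weak sense. By \eqref{widen}, every pair $(-1,b)$ with $1\leq b\leq2$ solves \eqref{foc}. Strict monotonicity therefore cannot be omitted from Theorem \ref{main}.

\subsection{Example B: A Rapidly Growing Volatility}

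Theorem \ref{global}, like its counterpart in \cite{Al}, compares reflection policies only. Under (i) and (ii) this restriction cannot be removed. Take $\mu\equiv0$, $q_u=q_d=1$ and
\[
\sigma(x)=\sqrt2\,(1+x^2),\qquad c(x)=2x\arctan x.
\]
Conditions (i) and (ii) hold, $S'\equiv1$, and $m'(x)=(1+x^2)^{-2}$ has total mass $\pi/2$. Since $K\geq2$, every reflection policy costs more than $4/\pi$.

The uncontrolled diffusion is in natural scale on $\mathbb{R}$, so it does not explode (see \cite[Section 5.5]{KaSh}). The function $f(x)=\frac12(\arctan x)^2$ satisfies $\mathcal{A}f+c=1$, and both $f$ and $\sigma f'$ are bounded. It\^o's formula gives
\[
\mathbb{E}_x\int_0^Tc(X_s)ds=T+f(x)-\mathbb{E}_x[f(X_T)].
\]
Never intervening therefore costs $1<4/\pi$. Optimality among all controls needs additional hypotheses and a verification argument, as in \cite{JaZe}. Since $c$ grows linearly here, the lower bound on $c$ assumed in Theorem 2.10 of the cited version of \cite{CMO} is not enough by itself for that purpose.

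\section{Conclusions}

We proved the existence and uniqueness theorem of \cite{Al} for the optimal reflection boundaries, together with the gradient constraints and optimality among reflection policies, under the original conditions (i) and (ii). The growth condition (ii) produces a minimizer, and the minimizer satisfies the gradient constraints because it is no more expensive than any of its subintervals. The shape condition (i) serves to locate the solutions of the first order conditions and to make them nested, after which identity \eqref{widen} leaves room for only one. It would be interesting to know whether the same order of argument shortens the analysis of the risk-sensitive problem of \cite{GwZe}, where the cost of a pair of boundaries is a principal eigenvalue instead of a ratio.

\end{document}
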